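# Momentum Restart and Strict Saddles: Avoidance off Resonance and Capture by Adaptive Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether inertial gradient methods with gradient-triggered restart avoid strict saddle points. The restart test makes the iteration discontinuous and may fire infinitely often, so the center-stable manifold theorem does not apply. To each strict saddle of a $C^2$ function on a Riemannian manifold we attach a countable set of *resonant* step-sizes. At every other step-size in the stability range, the initial points whose iterates remain near the saddle form a null set. We deduce that Nesterov's method with gradient restart avoids strict saddles from almost every initial point, for all but countably many step-sizes below $1/L$, on analytic objectives whose saddles are nondegenerate and have simple positive eigenvalues. We then show that resonance cannot always be escaped by a generic choice of parameters. An AdaGrad step-size can lock onto a resonant value, after which the restart test stabilizes the unstable direction. The iterates then converge linearly to a nondegenerate strict saddle, for an open set of initial points and an open set of hyperparameters.

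## 1. Introduction

Many optimization problems on manifolds have far more saddle points than minimizers. For the Rayleigh quotient on the sphere, every eigenvector is critical, but only those of the smallest eigenvalue solve the problem. A guarantee of stationarity therefore says little unless one also knows that saddles are avoided.

For gradient descent with a small constant step-size, this is known [8]. The iteration is a local diffeomorphism, and the points that remain near a strict saddle lie on a manifold of lower dimension.

Practical methods add momentum and discard it when it points uphill [11, 14]. Jolaoso, Ndlovu and Aphane [7] combine such a restart test with geodesic extrapolation and an AdaGrad step-size in a method called RIAG-R. Their analysis concerns first-order stationarity. In their experiments the test fires only on two saddle-rich problems, where they regard it as a safeguard.

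Restart, however, invalidates the usual proof of saddle avoidance. Each infinite sequence of restart decisions has its own stable set. There are uncountably many such sequences, and the iterates choose among them. We are led to ask:

> *Does an inertial method still avoid strict saddles when its momentum is restarted and its step-size is adaptive?*

We show that the answer depends on an algebraic relation between the limiting step-size and the Hessian eigenvalues. When no such relation holds, too few decision sequences occur to trap a set of positive measure. When one holds, the test can act as a feedback controller that keeps the iterates on course for the saddle. An adaptive step-size can be steered to such a relation by the same feedback.

### 1.1. Relation to existing results on saddles and restart

Saddle avoidance has been studied for momentum without restart [6, 12], for AdaGrad [1], and for prescribed sequences of iteration maps [10]. The closest work is by Muşat and Boumal [9]. They identify state-dependent switching as the obstacle for line-search methods, and remove it by modifying the algorithm so that switching eventually stops. We leave the switching rule unchanged and allow it to act forever. Analyses of gradient restart have mainly concerned convex rates; see [3] and its references. We know of no earlier result, positive or negative, on its avoidance of saddles.

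Several ideas come from other fields. Lemma 2.3 is a version of the classical invariant-cone argument (see [13]). Counting itineraries near a discontinuity follows Buzzi's work on piecewise affine maps [5]. Tsujii [15] showed that a piecewise expanding map can attract an open set to a point. Lemma 4.1 uses the sliding-mode principle of control theory [16].

### 1.2. Main contributions

1. **Local avoidance off resonance.** Near a strict saddle of index $\iota$, at a stable nonresonant step-size, the trapped set has dimension at most $\dim\mathcal M-\iota+o(1)$ (Theorem 3.6). The objective need only be $C^2$, the saddle may be degenerate, and the momentum schedule is arbitrary.

2. **Global avoidance for restarted Nesterov methods.** Consider an analytic objective whose strict saddles are nondegenerate and have simple positive eigenvalues. For all but countably many constant step-sizes below $1/L$, almost no run converges to a strict saddle (Theorem 3.8). This includes the gradient scheme of O'Donoghue and Candès.

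3. **Capture under AdaGrad.** For every choice of hyperparameters with nonzero first momentum coefficient, there is a smooth function on $\mathbb R^3$ with a nondegenerate strict saddle that attracts an open set. The same function works for all nearby hyperparameters (Theorem 4.3).

4. **Capture at every constant step-size.** For each such momentum coefficient, there is a quartic form on $\mathbb R^4$ for which every constant step-size sends an open set to a strict saddle (Theorem 4.4).

Section 2 collects the tools. Section 3 describes the method and proves avoidance. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal M$ is a connected complete Riemannian manifold, with notation as in [4]. The maps $\exp$ and $\log$ may be replaced by any smooth maps that satisfy, in charts,
$$\exp_x(v)=x+v+O(|v|^2),\qquad \log_x(y)=y-x+O(|y-x|^2).$$
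On an embedded submanifold, for example, one may use a retraction and the tangent projection of $y-x$.

**Definition 2.1.** A critical point $x^*$ of a $C^2$ function is a *strict saddle* if its Hessian has a negative eigenvalue. Its *index* is the number of negative eigenvalues, counted with multiplicity. It is *nondegenerate* if its Hessian is invertible.

**Lemma 2.2.**

(i) If $0<\lambda_1<\dots<\lambda_\ell$ and $0\le e_1<\dots<e_\ell$ are integer exponents, then $\det[\lambda_l^{e_a}]_{a,l}\ne0$.

(ii) Any $K$ linear forms on $\mathbb R^\ell$ realize at most $(2K+1)^\ell$ sign vectors in $\{-,0,+\}^K$.

(iii) The integer $n$ has at most $e^{3\sqrt n}$ partitions.

(iv) If an analytic self-map of a connected analytic manifold has an invertible differential at some point, then its preimages of null sets are null.

*Proof.* Part (i) follows from Descartes' rule of signs. For (ii), a new nonzero form splits a cell of constant signs into at most three parts, and only if its kernel meets the cell. The maximal count therefore satisfies $s(K,\ell)\le s(K-1,\ell)+2s(K-1,\ell-1)$, and induction applies. Part (iii) is classical [2, Chapter 14]. In (iv), the Jacobian vanishes only on a null set, and the map is a local diffeomorphism elsewhere. ∎

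Let $H$ be a symmetric matrix with a negative eigenvalue, and let $\Pi$ be the orthogonal projection onto the sum of its negative eigenspaces. Let $\alpha>0$ and $\bar\mu\in[0,1]$ satisfy
$$\alpha\lambda_{\max}(H)\le\frac{2+2\bar\mu}{1+2\bar\mu}.\tag{2.1}$$
The right side is at least $4/3$. For $m\in[0,\bar\mu]$, define a linear map $L_m$ on triples $v=(\xi,d,z)$, with $z$ scalar, by
$$\xi'=(I-\alpha H)(\xi+md),\qquad d'=\xi'-\xi,\qquad z'=z.$$
Let $\tilde L_m$ agree with $L_m$ except on $\ker H$, where it sends $(\xi,d)$ to $(\xi,md-\alpha\xi)$.

**Lemma 2.3 (A common expanding cone).** For either family, $L_m$ or $\tilde L_m$, there are $\Theta>1$ and a norm $|v|_0$ in the variables $((I-\Pi)\xi,(I-\Pi)d,z)$ with the following property. For $\vartheta>0$ put
$$\mathcal C_\vartheta=\{v:\ |\Pi\xi|\ge\max(|\Pi(\xi-d)|,\ \vartheta|v|_0)\}.$$
There is $\gamma=\gamma(\vartheta)>0$ such that, if $v\in\mathcal C_\vartheta$ and $v'$ is within $\gamma|v|$ of the image of $v$ under a map of the family, then $v'\in\mathcal C_\vartheta$ and $|\Pi\xi'|\ge\Theta|\Pi\xi|$.

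*Proof.* Let $k$ be the least value of $\alpha|\lambda|$ over the negative eigenvalues. We choose a norm for each eigen-coordinate with $t=\alpha\lambda\ge0$.

- If $0<t<1$, take $(t\xi^2+(1-t)d^2)^{1/2}$. It does not increase, since $t\xi'^2+(1-t)d'^2=(1-t)(t\xi^2+(1-t)m^2d^2)$.
- If $t\ge1$, take $\max(|\xi|,|\xi-d|)$. It does not increase, since $(t-1)(1+2m)\le1$ by (2.1).
- If $t=0$, take $|\xi|+2|d|/k$ for $L_m$, and $|d|+2\alpha|\xi|/k$ for $\tilde L_m$. These grow by a factor of at most $1+k/2$.

Let $|v|_0$ be the maximum of these norms and $|z|$. The exact image of $v\in\mathcal C_\vartheta$ satisfies
$$|\Pi\xi'|\ge(1+k)\big((1+m)|\Pi\xi|-m|\Pi(\xi-d)|\big)\ge(1+k)|\Pi\xi|,$$
$$|\Pi(\xi'-d')|=|\Pi\xi|,\qquad \vartheta|v'|_0\le(1+k/2)|\Pi\xi|.$$
On $\mathcal C_\vartheta$, the norm $|v|$ is bounded by a multiple of $|\Pi\xi|$. For small $\gamma$, the perturbation therefore changes each of these three quantities by at most $k|\Pi\xi|/4$. Take $\Theta=1+3k/4$. ∎

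## 3. The Restarted Inertial Algorithm

We minimize $f:\mathcal M\to\mathbb R$. The first assumption is always in force. The second is used only in Theorem 3.8.

**Assumption 1.** The function $f$ is $C^2$.

**Assumption 2.** The manifold, its metric and $f$ are real analytic. The maps used as $\exp$ and $\log$ are globally defined and analytic.

The condition on the maps holds for the true $\exp$ and $\log$ on analytic Hadamard manifolds, including Euclidean space. It also holds on spheres, Stiefel manifolds and Grassmannians when $\log$ is replaced by the projected difference.

### 3.1. Algorithm Description

Fix a schedule $\mu_1,\mu_2,\dots\in[0,1]$, and put $\mu_0=0$ and $\bar\mu=\sup_j\mu_j$. The step rule $\varphi$ is either a positive constant or the AdaGrad rule $\varphi(G)=\eta/(\sqrt G+\varepsilon)$, with $\eta,\varepsilon>0$.

> **Algorithm 1.** Given $x_0=x_1\in\mathcal M$ and $G_0\ge0$, set $j=0$. For $n=1,2,\dots$:
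>
> 1. Set $d_n=-\log_{x_n}(x_{n-1})$.
> 2. If $\langle\operatorname{grad}f(x_n),d_n\rangle>0$, set $j=0$ (restart).
> 3. Set $w_n=\exp_{x_n}(\mu_jd_n)$.
> 4. Set $G_n=G_{n-1}+\|\operatorname{grad}f(w_n)\|^2$ and $\alpha_n=\varphi(G_n)$.
> 5. Set $x_{n+1}=\exp_{w_n}(-\alpha_n\operatorname{grad}f(w_n))$ and increase $j$ by one.

**Remark 3.1.**

(i) An *epoch* is the stretch of iterations from the start, or from a restart, to the next restart. After a restart at time $n$, the method proceeds as a new run from $(x_n,G_{n-1})$.

(ii) A constant rule with $\mu_j=j/(j+3)$ gives restarted Nesterov acceleration. For constant rules $G_n$ plays no role, and every mention of it below is to be omitted.

(iii) The AdaGrad rule with $\mu_j=\mu$ for $j\ge1$ gives the iteration of [7], except that there the coefficient is damped to $\mu\min\{1,d(x_n,x_{n-1})\}$. Remark 3.9 treats that version.

### 3.2. Avoidance Analysis

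Fix a strict saddle $x^*$ with Hessian $H$. Work in normal coordinates at $x^*$, and identify $d_n$ with $x_n-x_{n-1}$, from which it differs at second order. Fix $G^*>0$, and write $\alpha=\varphi(G^*)$ and $g_n=\operatorname{grad}f(x_n)$. As $(x_n,x_{n-1},G_{n-1})\to(x^*,x^*,G^*)$, a step with momentum coefficient $m$ satisfies
$$\begin{aligned}d_{n+1}&=md_n-\alpha(g_n+mHd_n)+o(|g_n|+|d_n|),\\ g_{n+1}&=g_n+Hd_{n+1}+o(|g_n|+|d_n|),\end{aligned}\tag{3.1}$$
uniformly in $m$.

Without the remainders, $j$ steps from rest turn an initial gradient $g$ into the gradient $p_j(\alpha H)g$ and the displacement $\alpha q_j(\alpha H)g$, where
$$p_0=1,\qquad q_0=0,\qquad q_{j+1}=(1-\lambda)\mu_jq_j-p_j,\qquad p_{j+1}=p_j+\lambda q_{j+1}.$$
By induction, for $j\ge1$ these polynomials in $\lambda$ have degrees $j$ and $j-1$. They satisfy $p_j\ge1$ and $q_j\le-1$ for $\lambda\le0$.

Record the decisions of a run as a word $\sigma$, with $\sigma_i=1$ if the test fires after step $i$ and $\sigma_i=0$ otherwise. Suppose that step $i$ is the $j$-th step of its epoch and that the earlier epochs have lengths $k_1,\dots,k_r$. Put
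$$F_{\sigma,i}=p_{k_1}^2\cdots p_{k_r}^2\,p_jq_j.\tag{3.2}$$
Then $\deg F_{\sigma,i}=2i-1$ and $F_{\sigma,i}(0)\neq0$. The linearized test after step $i$ has the value $\alpha\langle g,F_{\sigma,i}(\alpha H)g\rangle$.

**Definition 3.2.** Let $\lambda_1<\dots<\lambda_\ell$ be the distinct nonnegative eigenvalues of $H$. A number $\alpha\ge0$ is *resonant at $x^*$* if $\alpha=0$, or some $p_k(\alpha\lambda_l)$ vanishes, or
$$\det\big[F_{\sigma,i_a}(\alpha\lambda_l)\big]_{a,l=1}^{\ell}=0\tag{3.3}$$
for some word $\sigma$ and some times $i_1<\dots<i_\ell$. If $\ell=0$, only $0$ is resonant.

**Lemma 3.3.** The set of resonant numbers is countable.

*Proof.* There are countably many conditions, each polynomial in $\alpha$. Since $p_k(0)=1$, it remains to show that the determinant (3.3) is not the zero polynomial.

If $\lambda_1>0$, its coefficient of degree $\sum_a(2i_a-1)$ is a nonzero multiple of $\det[\lambda_l^{2i_a-1}]$. This is nonzero by Lemma 2.2(i).

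If $\lambda_1=0$, expand along the first column, whose entries are nonzero constants. By the previous case, the minor omitting row $a$ has degree exactly $\sum_{a'\ne a}(2i_{a'}-1)$. This degree is largest only for $a=1$, so the leading term cannot cancel. ∎

Call a word *admissible* if it is identically zero, or if there is $y\in\mathbb R^\ell\setminus\{0\}$ such that $\sum_ly_lF_{\sigma,i}(\alpha\lambda_l)$ is nonnegative whenever $\sigma_i=1$ and nonpositive whenever $\sigma_i=0$. Ties may thus be broken either way.

**Lemma 3.4.** If $\alpha$ is nonresonant, there are at most $e^{C\sqrt n}$ admissible words of length $n$, where $C$ depends only on $\ell$.

*Proof.* We may assume $\ell\ge1$. The polynomial (3.2) does not depend on the order of $k_1,\dots,k_r$. By Lemma 2.2(iii), all words of length $n$ together involve at most $K=n^2e^{3\sqrt n}$ linear forms in $y$. These forms realize at most $(2K+1)^\ell$ sign vectors.

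Fix a sign vector realized by some $y\ne0$. The words compatible with it are the branches of a binary tree, in which a node has two children only when its form vanishes at $y$. If $\ell$ forms vanished along one branch, (3.3) would hold. Each branch therefore splits at most $\ell-1$ times, and the tree has at most $2^{\ell-1}$ leaves. The total count is at most $1+2^{\ell-1}(2K+1)^\ell$. ∎

A run is *confined* to $V\times I$ if $(x_n,G_{n-1})\in V\times I$ for all $n\ge1$.

**Lemma 3.5.** Suppose (2.1) holds. For each $B\ge1$ there is a neighborhood $V\times I$ of $(x^*,G^*)$ such that the first $B$ decisions of every confined run form an admissible word.

*Proof.* Otherwise there are runs, confined to neighborhoods shrinking to $(x^*,G^*)$, that share one inadmissible word $\sigma$. Their initial gradients $g^{(k)}$ are nonzero, since a stationary run never restarts. Passing to a subsequence, assume $g^{(k)}/|g^{(k)}|\to g$.

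We first show that $\Pi g=0$. Along a run, let $\xi_n$ have the components of $H^{-1}g_n$ on the range of $H$ and those of $g_n$ on its kernel. By (3.1), the vector $v_n=(\xi_n,d_n,0)$ satisfies $v_{n+1}=\tilde L_mv_n+o(|v_n|)$.

Fix $\vartheta>0$. For large $k$ we cannot have $v_1\in\mathcal C_\vartheta$, because Lemma 2.3 would make $|\Pi\xi_n|$ unbounded along a confined run. Since $d_1=0$, it follows that $|\Pi\xi_1|<\vartheta|v_1|_0$. As $\vartheta$ is arbitrary, $\Pi g=0$.

Let $y_l$ be the squared norm of the component of $g$ in the $\lambda_l$-eigenspace. Then $y\ne0$. By (3.1), the test value after step $i\le B$, divided by $|g^{(k)}|^2$, tends to $\alpha\sum_ly_lF_{\sigma,i}(\alpha\lambda_l)$. Hence $\sigma$ is admissible, a contradiction. ∎

**Theorem 3.6 (Local avoidance).** Let $x^*$ be a strict saddle of index $\iota$. Suppose that $\alpha=\varphi(G^*)$ is nonresonant at $x^*$ and satisfies (2.1). For every $\beta\in(0,1)$ there is a neighborhood $V\times I$ of $(x^*,G^*)$ with the following property. For each $G_0\in I$, the initial points of runs confined to $V\times I$ form a set of upper box dimension at most $\dim\mathcal M-\iota+\beta$. In particular, this set is null.

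*Proof.* We first count the words of confined runs. Fix $B$ and take $V\times I$ as in Lemma 3.5. Cut a word of length $n$ into blocks of $B$ letters. The first block starts at position $1$. Each later block starts at the first position beyond the preceding block that immediately follows a letter $1$.

Every block begins a confined run from rest, so it is an admissible word or, at the end, a prefix of one. There are at most $n/B+1$ blocks, and their positions and contents determine the word. By Lemma 3.4, the number $N_n$ of words therefore satisfies
$$N_n\le e^{C\sqrt B(n/B+1)}\sum_{i\le n/B+1}\binom{n+1}{i},\qquad \limsup_{n\to\infty}\frac{\log N_n}{n}\le\frac{C\sqrt B+\log(eB)}{B}.$$
Choose $B$ so that the last quantity is below $\beta\log\Theta$, with $\Theta$ from Lemma 2.3.

Next we cover the points that share a word. For a fixed coefficient $m$, one step is a $C^1$ map of $(x_n,x_n-x_{n-1},G_{n-1})$. Its derivative is jointly continuous in $m$ and the state, and equals $L_m$ at $(x^*,0,G^*)$. Shrink $V$ to a ball and $I$ to an interval on which this derivative is within $\gamma(1)$ of $L_m$. Lemma 2.3 then applies to the difference of two confined runs for as long as their decisions agree.

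Let such runs start at $x$ and $\tilde x$, with the same $G_0$, and share their first $n$ decisions. Their initial difference is $(x-\tilde x,0,0)$. If it lies in $\mathcal C_1$, then $|\Pi(x-\tilde x)|\le\Theta^{-n}\operatorname{diam}V$. Otherwise $|\Pi(x-\tilde x)|\le C'|(I-\Pi)(x-\tilde x)|$ for a constant $C'$.

Partition the range of $I-\Pi$ into cubes of side $\Theta^{-n}$. The points with a given word that project into a given cube form a set of diameter $O(\Theta^{-n})$. Thus $O(N_n\Theta^{n(\dim\mathcal M-\iota)})$ sets of that diameter cover all confined initial points. This gives the dimension bound. ∎

To obtain a global statement, we need a restart to occur near the saddle. For Nesterov-type schedules, the next lemma provides one.

**Lemma 3.7.** Let $\mu_j\to1$, and let $x^*$ be a nondegenerate strict saddle whose positive eigenvalues are simple. Suppose that $x_n\to x^*$, that $x_n\ne x^*$ for all $n$, and that $\alpha_n\to\alpha>0$ with $\alpha\lambda_{\max}(H)<1$. Then the run restarts infinitely often.

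*Proof.* Suppose not. Then $v_n=(x_n-x^*,d_n,0)$ satisfies $v_{n+1}=L_1v_n+o(|v_n|)$. Let $v$ be a limit point of $v_n/|v_n|$, and write $L_1^iv=(\xi_i,\xi_i-\xi_{i-1},0)$. Passing to the limit in the tests gives
$$\langle H\xi_i,\xi_i-\xi_{i-1}\rangle\le0\qquad(i\ge0).\tag{3.4}$$
Each eigen-coordinate solves $\xi_{i+1}=(1-\alpha\lambda)(2\xi_i-\xi_{i-1})$.

For $\lambda>0$, write $\alpha\lambda=\sin^2\omega$ with $0<\omega<\pi/2$. The coordinate is $c\,(\cos\omega)^i\cos(i\omega+\psi)$, and its contribution to (3.4) is
$$-\tfrac12\lambda c^2\tan\omega\,(\cos\omega)^{2i}\sin(2i\omega+2\psi).\tag{3.5}$$

For $\lambda<0$, the characteristic roots satisfy $0<r_-<1<r_+$. If some coordinate contained $r_+^i$, then $L_1^iv$ would eventually lie in the interior of $\mathcal C_1$. So would $v_n$ for arbitrarily large $n$, and Lemma 2.3 would contradict $x_n\to x^*$. These coordinates therefore have the form $c\,r_-^i$. Each contributes $\lambda c^2r_-^{2i}(1-1/r_-)$ to (3.4), which is positive unless $c=0$.

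If some term (3.5) is not identically zero, take the one with the largest $\cos\omega$. It is unique because the positive eigenvalues are simple. For infinitely many $i$ we have $-\sin(2i\omega+2\psi)\ge\cos\omega$, and this contradicts (3.4) once $i$ is large.

All coordinates with $\lambda>0$ thus vanish, and (3.4) then forces the others to vanish. This contradicts $|v|=1$. ∎

**Theorem 3.8 (Global avoidance).** Let Assumption 2 hold.

(a) For almost every $(x_1,G_0)\in\mathcal M\times(0,\infty)$, the following is true. If the run restarts infinitely often and converges to a strict saddle $x^*$ at which $\alpha=\lim\alpha_n$ satisfies (2.1), then $\alpha$ is resonant at $x^*$.

(b) Suppose also that $\mu_j\to1$, that $\operatorname{grad}f$ is $L$-Lipschitz, and that every strict saddle is nondegenerate with simple positive eigenvalues. Then there is a countable set $\mathcal R$, depending only on $f$ and the schedule, with two properties:

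- For every constant step-size in $(0,1/L)\setminus\mathcal R$, the initial points whose iterates converge to a strict saddle form a null set.
- For the AdaGrad rule with $\eta/\varepsilon<1/L$ and almost every $(x_1,G_0)$, convergence to a strict saddle implies $\lim\alpha_n\in\mathcal R$.

*Proof.* (a) Let $\mathcal S$ be the set of pairs $(x^*,G^*)$ to which Theorem 3.6 applies. A run that violates the claim has $\alpha>0$, so it converges to a pair in $\mathcal S$. We may therefore assume that $\mathcal S$ is nonempty.

By Lindelöf's lemma, countably many neighborhoods from Theorem 3.6 cover $\mathcal S$. Let $T$ be the set of initial data whose runs are confined to one of them. This set is Borel, and it is null by Fubini's theorem.

Let $\Phi_k$ be the map of $(x,G)$ given by $k$ steps from rest with the test disabled. It is analytic. At a point of $\mathcal S$ its Jacobian is $\det p_k(\alpha H)\ne0$. By Lemma 2.2(iv), its preimages of null sets are null.

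A run that violates the claim lies in $T$ at every sufficiently late restart. Its initial data therefore belong to one of the countably many null sets $(\Phi_{k_r}\circ\dots\circ\Phi_{k_1})^{-1}(T)$.

(b) Nondegenerate critical points are isolated, so there are countably many strict saddles. Let $\mathcal R$ be the union of their resonant sets, which is countable by Lemma 3.3.

Consider the runs that converge to a strict saddle with $\lim\alpha_n\notin\mathcal R$. Those that reach the saddle in finitely many steps start in a null set, by the preimage argument just given. The others restart infinitely often by Lemma 3.7, so part (a) applies. ∎

Part (b) covers, for example, the Rayleigh quotient on the sphere for a matrix with distinct eigenvalues, with the projected difference in place of $\log$.

**Remark 3.9 (Other restart rules).**

(i) O'Donoghue and Candès [11] use the gradient at $w_{n-1}$ in the test, or else test whether $f(x_n)>f(x_{n-1})$. These choices replace the factor $p_j$ in (3.2) by $p_j/(1-\lambda)$ and by $(p_j+p_{j-1})/2$, respectively. The degrees still increase strictly with $i$, and the values at $0$ are still nonzero. Hence Theorems 3.6 and 3.8(a) hold for both tests. For their gradient test, each term of (3.4) is multiplied by $1/(1-\alpha\lambda)>0$, so Theorem 3.8(b) holds as well.

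(ii) With the damped coefficient of [7], both branches of a step are $C^1$ near the saddle and have derivative $L_0$ there. The proof of Theorem 3.6 applies with $\mu_j\equiv0$ in the definitions. Now $F_{\sigma,i}=-(1-\lambda)^{2i-1}$, so by Lemma 2.2(i) the only nonzero resonances are the numbers $2/(\lambda_l+\lambda_{l'})$. Local avoidance therefore holds for RIAG-R whenever $\varphi(G^*)\lambda_{\max}(H)<1$.

## 4. Counterexamples at Resonance

We now work in Euclidean space, with $\mu=\mu_1\in(0,1]$. The other coefficients of the schedule will never be used. We build a region in which every fifth restart test is a tie to leading order. Higher-order terms break the tie, and we choose them so that each decision corrects the drift away from the saddle.

### 4.1. A relay system

**Lemma 4.1.** Let $0<\delta\le1/222$ and
$$\mathcal K=\{\xi\in\mathbb R^3:\ |\xi_1|\le2,\ \ |2\xi_2-\xi_3-4\xi_1|\le23,\ \ |\xi_2+2\xi_1|\le73\}.$$
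Let $\xi\in\mathcal K$ and $\sigma\in\{\pm1\}$, with $\sigma=\operatorname{sign}\xi_1$ if $|\xi_1|\ge1/2$. Suppose each coordinate of $\xi'$ is within $\delta$ of the corresponding coordinate of
$$\big((1+\delta)\xi_1+\delta(\xi_2-\xi_3)-\sigma,\ \ (1+\delta)\xi_2+2\sigma,\ \ (1+3\delta)\xi_3+8\sigma\big).\tag{4.1}$$
Then $\xi'\in\mathcal K$.

*Proof.* Put $p=2\xi_2-\xi_3-4\xi_1$ and $q=\xi_2+2\xi_1$. Up to errors of at most $7\delta$, $3\delta$ and $\delta$, respectively,
$$p'=(1-\delta)p-8\delta\xi_1,\qquad q'=(1-\delta)q+\delta(2p+12\xi_1),\qquad \xi_1'=\xi_1-\sigma+\delta(7\xi_1+p-q).$$
Hence $|p'|\le23$ and $|q'|\le73$. Since $|\xi_1-\sigma|\le3/2$, we also get $|\xi_1'|\le3/2+111\delta\le2$. ∎

### 4.2. A quartic saddle

**Problem setting.** Put $h=1+\mu$ and $\nu=4+h$. For small $a>0$, define $Q$, $\delta$, $A\in(1,2)$, $\Lambda$ and $\kappa>0$ by
$$Q=(1-a)^4(1-ha)=(A-1)^4(hA-1),\tag{4.2}$$
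$$1+\delta=Q^{-2},\qquad \Lambda=(1+\kappa)^4(1+h\kappa)=Q^2(1+3\delta).$$
We write $x\approx y$ for $x=y(1+O(a))$. The constants in $\approx$, $\asymp$, $O(1)$ and in $O$-terms involving only $a$ and $\mu$ are absolute. Thus $\delta\approx2\nu a$ and $\kappa\approx4a$.

Set
$$r_1=1-a,\quad m_1=1-ha,\quad r_2=A-1,\quad m_2=hA-1,\quad \theta=r_2/r_1.$$
Since $m_1=hr_1-\mu$ and $m_2=hr_2+\mu$, equation (4.2) gives $\theta<1$ and $m_2/m_1=\theta^{-4}$. For small $a$ it also gives $r_2,m_2\in[0.7,3]$.

With $b,e,E$ still to be chosen, let
$$P(s,t,u)=\tfrac12(as^2+At^2-\kappa u^2)+\tfrac12bus^2+\tfrac14(es^4+Et^4).$$
We treat two models together. In both, the state at iteration $n$ is described by four numbers $(s,t,u,z)$.

- *Model I.* Use the AdaGrad rule. Fix $G^*>0$, and put $\alpha^*=\varphi(G^*)$ and $S^2=(\alpha^*)^3/|\varphi'(G^*)|$. Let $f(x)=(S^2/\alpha^*)P(x/S)$ on $\mathbb R^3$. Write $w_n=S(s,t,u)$ and $\alpha_n=\alpha^*(1+z)$.
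- *Model II.* Use the constant step-size $1$ and the quartic form $f(s,t,u,\zeta)=\zeta^4P(s/\zeta,t/\zeta,u/\zeta)$ on $\mathbb R^4$. Write $w_n=(s,t,u,\sqrt{1+z})$.

For $st\ne0$, put $X=s^2$ and $Y=t^2$, and introduce the rescaled coordinates
$$\rho=a^2X,\qquad R=\frac{\theta A^2Y}{a^2X},\qquad (\tau,Z,W)=\frac{(\log R,\ z,\ u)}{\rho}.$$

**Proposition 4.2.** There is an absolute constant $a_0>0$ such that the following holds in either model, for all $\mu\in(0,1]$ and $a\in(0,a_0)$. One can choose $b,e,E$ and an invertible affine map $(\tau,Z,W)\mapsto\xi$ so that, for all small $\rho_0$, the set
$$\Omega=\{0<\rho<\rho_0,\ \xi\in\mathcal K\}$$
is a trap: if an epoch starts in $\Omega$, then five iterations later an epoch starts in $\Omega$, with $\rho'\le Q\rho$.

With $f$ and $\rho_0$ fixed, this remains true for all nearby values of $(\mu,\eta,\varepsilon)$, in coordinates $(\rho,\xi)$ that depend continuously on these values.

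*Proof.* Write $O_i$ for $O(|(X,Y,u,z)|^i)$. The constants in $O_i$ and $O(\rho)$ may depend on all fixed parameters, and $(\tau,Z,W)$ ranges over a bounded set.

*Step 1: short and long steps.* If the test fires at $x_{n+1}$, then $w_{n+1}=w_n-\alpha_n\nabla f(w_n)$. If an epoch starts at $w_n$ and the test does not fire at $x_{n+1}$, then $w_{n+1}=w_n-h\alpha_n\nabla f(w_n)$. Call these steps of length $k=1$ and $k=h$. They act by
$$\begin{aligned}s'&=s\,[1-k(a+az+bu+eX)+O_2],& u'&=(1+k\kappa)u-\tfrac12kbX+O_2,\\ t'&=t\,[1-k(A+Az+EY)+O_2],& z'&=z-\psi_k(X,Y)+O_2.\end{aligned}\tag{4.3}$$
Here $\psi_k=a^2(1-ka)^2X+A^2(1-kA)^2Y$ in Model I, and $\psi_k=2k(aX+AY)$ in Model II. To leading order, a short step multiplies $R$ by $\theta^2$ and a long step multiplies it by $\theta^{-8}$.

Consider an epoch that starts with ratio $R$. Up to positive factors, the leading parts of its first two test values are
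$$r_2A^2Y-r_1a^2X\qquad\text{and}\qquad r_2^2m_2A^2Y-r_1^2m_1a^2X.$$
They have the signs of $R-1$ and $R\theta^{-3}-1$.

Now start with $R=1+O(\rho)$. Put $\sigma=+1$ if the first test fires and $\sigma=-1$ otherwise. For small $\rho$, the next four tests are decided by their leading parts, which gives the following two cycles.

| $\sigma$ | lengths $k_1,\dots,k_5$ | leading values of $R$ |
|---|---|---|
| $+1$ | $1,h,1,1,1$ | $1,\ \theta^{2},\ \theta^{-6},\ \theta^{-4},\ \theta^{-2},\ 1$ |
| $-1$ | $h,1,1,1,1$ | $1,\ \theta^{-8},\ \theta^{-6},\ \theta^{-4},\ \theta^{-2},\ 1$ |

In both cases a new epoch starts after the fifth step.

*Step 2: the undecided test.* Let $w^+$ be the result of a short step from $w$. Then $\sigma=+1$ exactly when $\mathcal T=\langle\nabla f(w),\nabla f(w^+)\rangle$ is negative. Up to a positive normalizing factor, (4.3) gives
$$\begin{aligned}\mathcal T={}&r_1a^2X-r_2A^2Y+b\big[ar_1(2+\kappa)-a^2-\tfrac\kappa2(1+2\kappa+r_1^2)\big]uX+\kappa^2(1+\kappa)u^2\\&+ea(r_1-a+r_1^3)X^2-EA(r_2+A+r_2^3)Y^2+\mathcal T_0+O_3.\end{aligned}$$
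Here $\mathcal T_0$ is a combination of $zX,zY,X^2,XY,Y^2$ whose coefficients do not involve $e$ or $E$. Therefore
$$-\frac{\mathcal T}{r_1\rho^2}=\tau+c_1bW-c_2W^2+c_3Z+c_0+O(\rho),\qquad c_1\approx\frac2a,\quad c_2\approx16a^2.\tag{4.4}$$
Only $c_0$ involves $(e,E)$. It is affine in them, with $\partial_ec_0\approx-2/a^3$ and $\partial_Ec_0=O(1)$.

*Step 3: the five-step map.* Let the subscript $i$ denote values before step $i$, and let primes now denote values after step five. By (4.2) and (4.3), we have $\rho'=Q^2\rho(1+O(\rho))$ and
$$\log\frac{R'}R=2\sum_{i=1}^5k_i\Big[\frac{az_i+bu_i+eX_i}{1-k_ia}+\frac{Az_i+EY_i}{k_iA-1}\Big]+O(\rho^2).$$
Substituting the linear parts of (4.3) gives, up to $O(\rho)$,
$$Q^2\tau'=\tau+JZ+C_\sigma bW+D_\sigma,\qquad Q^2Z'=Z+\Gamma_\sigma,\qquad Q^2W'=\Lambda W+bN_\sigma.\tag{4.5}$$
The coefficients $J,C_\sigma,\Gamma_\sigma,N_\sigma$ do not involve $b,e,E$, and $D_\sigma$ is affine in $(e,E)$. Their sizes are
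$$J=2\sum_ik_i\Big[\frac a{1-k_ia}+\frac A{k_iA-1}\Big]\asymp1,\qquad C_\sigma\approx2\nu,\qquad N_\sigma\approx-\frac{\nu}{2a^2},$$
$$\partial_eD_\sigma\approx\frac{2\nu}{a^2},\qquad \partial_ED_\sigma=O(1).$$

The two cycles differ only in the order of their first two steps. Comparing those steps gives
$$C_+-C_-=\frac{2h\kappa\mu a}{r_1m_1},\qquad N_+-N_-=\tfrac12h\mu(1+\kappa)^3,$$
$$\Gamma_+-\Gamma_-=\begin{cases}\mu\,[A(r_2+m_2)/\theta-a(r_1+m_1)]&\text{in Model I},\\ 2h\mu\,(a+A/\theta)&\text{in Model II}.\end{cases}$$
For $D_\sigma$ we use the identity
$$\frac1{1-\lambda}+\frac{h(1-\lambda)^2}{1-h\lambda}-\frac h{1-h\lambda}-\frac{(1-h\lambda)^2}{1-\lambda}=\frac{h\mu\lambda^2((h+1)\lambda-3)}{(1-\lambda)(1-h\lambda)}.$$
At $\lambda=a$ and $\lambda=A$ it yields
$$\partial_e(D_+-D_-)=O(\mu),\qquad -\partial_E(D_+-D_-)=\frac{2h\mu(r_2+m_2-1)}{\theta r_2m_2}\asymp\mu.\tag{4.6}$$
Write $\Gamma_\sigma=\bar\Gamma+\sigma\hat\Gamma$, and similarly for $N_\sigma$ and $C_\sigma$. Then $\hat\Gamma$ and $\hat N$ are positive and $\asymp\mu$, while $\hat C=O(\mu a^2)$.

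*Step 4: centering.* Put
$$Z_0=-\frac{\bar\Gamma}{1-Q^2},\qquad W_0=-\frac{b\bar N}{\Lambda-Q^2}\approx\frac b{12a^3},\qquad \tilde Z=Z-Z_0,\qquad \tilde W=W-W_0.$$
The right side of (4.4) becomes $y-c_2\tilde W^2+O(\rho)$, where
$$y=\tau-cb\tilde W+c_3\tilde Z+c_0',\qquad c=-\frac{2c_2\bar N}{\Lambda-Q^2}-c_1\approx\frac8{3a}-\frac2a=\frac2{3a},$$
and $c_0'-c_0$ does not involve $(e,E)$. Up to $O(\rho)$, the system (4.5) becomes
$$\begin{aligned}Q^2y'&=y+J\tilde Z-J_1b\tilde W+\sigma\hat Cb\tilde W+B_\sigma,\\ Q^2\tilde Z'&=\tilde Z+\sigma\hat\Gamma,\\ Q^2\tilde W'&=\Lambda\tilde W+\sigma b\hat N.\end{aligned}\tag{4.7}$$
Here
$$J_1=c(\Lambda-1)-\bar C\approx\tfrac83\nu-2\nu=\tfrac23\nu,$$
and $B_\sigma$ equals $D_\sigma-(1-Q^2)c_0$ plus terms that do not involve $(e,E)$.

It follows that $\partial_eB_+\approx6\nu/a^2$ and $\partial_EB_+=O(1)$. The derivatives of $B_+-B_-$ are those in (4.6). For small $a$, the affine map $(e,E)\mapsto(B_+,B_+-B_-)$ therefore has a determinant of modulus $\asymp\mu/a^2$. Thus, for any $b$, we can prescribe $B_+$ and $B_-$ freely.

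*Step 5: choice of coefficients.* Let
$$M=\frac{(1+\delta)^2J\hat\Gamma}{2\delta}\asymp\frac\mu a,\qquad b=\Big(\frac{4J\hat\Gamma}{J_1\hat N}\Big)^{1/2}\asymp1.$$
Choose $(e,E)$ so that $B_\sigma=-\sigma Q^2M$, and define
$$\xi_1=\frac yM,\qquad \xi_2=\frac{2Q^2\tilde Z}{\hat\Gamma},\qquad \xi_3=\frac{8Q^2\tilde W}{b\hat N}.$$
In these coordinates (4.7) is the map (4.1), with errors $O(a^3)\xi_3+O(\rho)$. Moreover, $\sigma=+1$ exactly when $\xi_1+O(a^3)\xi_3^2+O(\rho)>0$.

The compact set $\mathcal K$ is fixed and $\delta\asymp a$. Choose $a_0$ so that $\delta\le1/222$ and, on $\mathcal K$, the two $O(a^3)$ terms are at most $\delta/3$ and $1/8$, respectively. Then choose $\rho_0$ so that the $O(\rho)$ terms obey the same bounds and $\rho'<Q\rho$. Lemma 4.1 shows that $\Omega$ is a trap.

*Step 6: perturbing the hyperparameters.* Keep $f$ fixed. For $h$ near its original value, the equation
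$$(\beta A-1)^4(h\beta A-1)=(1-\beta a)^4(1-h\beta a)$$
has a unique solution $\beta$ near $1$, because its left side increases in $\beta$ and its right side decreases. This solution is continuous in $h$.

In Model I, measure $z$ relative to the step-size $\beta\alpha^*$. In Model II, divide all four coordinates by $\sqrt\beta$. Then (4.3) holds with $\beta P$ in place of $P$ and with slightly changed forms $\psi_k$, and the relation (4.2) is restored. Define $\rho$ and $R$ using $\beta a$ and $\beta A$.

The table in Step 1 and the expansions (4.4) and (4.5) remain valid. Their coefficients are continuous in the hyperparameters, and their remainders are locally uniform. Keep the affine map $(\tau,Z,W)\mapsto\xi$ unchanged. For small perturbations, the additional errors fit within the margins left in Step 5, so Lemma 4.1 still applies. ∎

### 4.3. Results

**Theorem 4.3 (AdaGrad with restart is captured).** Let $\mu_1\in(0,1]$, $\eta,\varepsilon>0$ and $G_0\ge0$. There are a compactly supported $C^\infty$ function $f$ on $\mathbb R^3$, with a nondegenerate strict saddle at $0$, and a nonempty open set $U$ with the following property. For all values of $(\mu_1,\eta,\varepsilon,G_0)$ near the given ones and all $x_1\in U$, the iterates of Algorithm 1 with the AdaGrad rule converge linearly to $0$. Moreover, $\lim\alpha_n$ does not depend on $x_1$, $\eta$, $\varepsilon$ or $G_0$.

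*Proof.* Fix $G^*>G_0$, and let $f_0$ be the function of Model I given by Proposition 4.2. Put $r=\alpha^*\sqrt{G^*-G_0}/4$. Take $\rho_0$ so small that runs starting in $\Omega$ stay in the ball $B(0,r/2)$.

Choose a state $(w,G)$ with $\xi$ in the interior of $\mathcal K$ and $\rho$ small. Define
$$G'=G-|\nabla f_0(w)|^2,\qquad v=-\sqrt{G'-G_0}\,\frac{\nabla f_0(w)}{|\nabla f_0(w)|},\qquad \bar x=w+\varphi(G')v.$$
As $\rho\to0$ we have $|\bar x|\to4r$, so we may assume $|\bar x|>3r$. Let $f$ be any compactly supported smooth function equal to $f_0$ on $B(0,r)$ and to $\langle v,\cdot\rangle$ on $B(\bar x,r)$.

Starting from $x_1=\bar x$, we get $G_1=G'$ and $x_2=w$. The displacement $d_2$ is a positive multiple of $\nabla f(w)$, so the test fires. Hence an epoch starts at $(w_2,G_2)=(w,G)$.

The firing of this test and the conditions $0<\rho<\rho_0$ and $\xi\in\operatorname{int}\mathcal K$ are open in $(x_1,\mu_1,\eta,\varepsilon,G_0)$. Proposition 4.2 therefore applies to all nearby data, and $\rho$ decays geometrically. Since $s^2$, $t^2$, $u$ and $z$ are $O(\rho)$, the iterates converge linearly to $0$. Finally, $\alpha_n\to\beta\alpha^*$, and the factor $\beta$ of Step 6 depends only on $\mu_1$. ∎

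**Theorem 4.4 (No constant step-size is safe).** For every $\mu\in(0,1]$ there is a homogeneous quartic polynomial $f$ on $\mathbb R^4$ with the following property. For every $\mu_1$ near $\mu$ and every constant step-size $\alpha>0$, Algorithm 1 converges to a strict saddle of $f$ from a nonempty open set of initial points.

*Proof.* Take $f$ from Model II. Every point $(0,0,0,\zeta)$ with $\zeta\ne0$ is a strict saddle, with Hessian $\zeta^2\operatorname{diag}(a,A,-\kappa,0)$. For $\alpha=1$, the set $\Omega$ has nonempty interior, and by Proposition 4.2 its points converge to one of these saddles. Since $\nabla f$ is homogeneous of degree three, the dilation $x\mapsto\sqrt\alpha\,x$ maps runs with step-size $\alpha$ to runs with step-size $1$ and preserves every restart decision. ∎

**Remark 4.5.**

(i) Both five-step maps are local diffeomorphisms. The capture is therefore unlike the example in [9, Remark 6], where one step-size collapses an open set to a point and a perturbation of that step-size restores avoidance.

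(ii) If $\mu_j=\mu<a_0/2$ for all $j\ge1$, we may take $a=2\mu$. Then $r_2<1-2\mu<1/(1+2\mu)$, so (2.1) holds. Hence the nonresonance hypothesis in Theorem 3.6 cannot be removed.

(iii) In both theorems the limiting step-size lies between $1/\lambda_{\max}$ and $2/\lambda_{\max}$ at the saddle. The examples use undamped momentum and the test of Algorithm 1. We do not claim them for the variants in Remark 3.9.

## 5. Conclusion

Near a strict saddle, restart decisions are governed by a family of polynomials in the step-size. Off a countable set of step-sizes, ties between decisions are too rare to offset the instability of the saddle. This gives local avoidance for $C^2$ objectives and global avoidance for restarted Nesterov methods under the hypotheses of Theorem 3.8. At resonance, ties can recur forever and turn the restart test into a stabilizing controller. An AdaGrad accumulator, or a curve of saddles, gives this controller the freedom to reach resonance exactly. Random initialization and random hyperparameters then no longer guarantee escape.

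**Future research.** It remains open whether a resonant step-size below $1/L$ can trap a set of positive measure near a saddle. It is also open whether capture can persist under all small smooth perturbations of the objective, since our construction uses the evenness of $P$ in $s$ and $t$.

## References

[1] K. Antonakopoulos, P. Mertikopoulos, G. Piliouras and X. Wang, AdaGrad avoids saddle points, *ICML*, 2022.

[2] T. M. Apostol, *Introduction to Analytic Number Theory*, Springer, 1976.

[3] C. Bao, L. Chen, J. Li and D. Sun, On the nonoccurrence of gradient restart in Nesterov accelerated gradient method, arXiv:2610.26546.

[4] N. Boumal, *An Introduction to Optimization on Smooth Manifolds*, Cambridge University Press, 2023.

[5] J. Buzzi, Intrinsic ergodicity of affine maps in $[0,1]^d$, *Monatsh. Math.* 124 (1997).

[6] R. Dixit, M. Gürbüzbalaban and W. U. Bajwa, Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima, arXiv:2307.07030.

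[7] L. O. Jolaoso, P. V. Ndlovu and M. Aphane, A Riemannian inertial adaptive gradient method with momentum restart, arXiv:2609.32997.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019).

[9] A.-A. Muşat and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.

[10] A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

[11] B. O'Donoghue and E. Candès, Adaptive restart for accelerated gradient schemes, *Found. Comput. Math.* 15 (2015).

[12] M. O'Neill and S. J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, *Math. Program.* 176 (2019).

[13] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

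[14] W. Su, S. Boyd and E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.* 17 (2016).

[15] M. Tsujii, Piecewise expanding maps on the plane with singular ergodic properties, *Ergodic Theory Dynam. Systems* 20 (2000).

[16] V. I. Utkin, Variable structure systems with sliding modes, *IEEE Trans. Automat. Control* 22 (1977).
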